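# A transfer principle for entropic uncertainty relations with quantum memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an entropic uncertainty relation established without side information must survive when the observer holds a quantum memory. For finite-dimensional systems and arbitrary finite families of POVMs we show that it does, with a quantified loss. If $q_\alpha$ is the memoryless Rényi uncertainty of order $\alpha>1$, then

$$q_\alpha\le H+E+2\sqrt{\tfrac{\alpha}{\alpha-1}HE},$$

where $H$ is the von Neumann uncertainty given the memory and $E$ is the regularised relative entropy of entanglement. For two orthonormal bases in dimension $d$, every Shannon relation $H(X)+H(Z)\ge q>0$ consequently yields

$$H(X|B)+H(Z|B)\ge H(A|B)+\frac{q}{12\sqrt{\log(2ed/q)}}.$$

We do not know whether the square root can be replaced by a constant. At two other orders we obtain optimal coefficients: a lossless transfer to conditional max-entropies for bases, and a monogamy relation at order two for arbitrary POVMs and any number of memories.

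## Introduction

This paper gives a general method for converting uncertainty relations without memory into uncertainty relations with quantum memory. The method uses only the statement of the original relation, so it applies however that relation was proved.

The Maassen–Uffink relation [1] bounds the total uncertainty of two bases in terms of their largest overlap. Berta et al. [2] extended it to

$$H(X|B)+H(Z|B)\ge H(A|B)+q_{\rm MU}.$$

Coles and Piani [3] improved the constant, and McKinlay [4] derived Rényi versions of these improvements by interpolation. McKinlay's thesis leaves multiple measurements, POVMs and tripartite relations as directions for further work.

All of these constants depend on the largest entries of the overlap matrix, and they can miss most of the uncertainty. Let $W$ be the normalised Walsh–Hadamard matrix and consider two bases related by $(\mathbb 1+iW)/\sqrt2$. Each of the above constants is then at most $\log2$, although the memoryless uncertainty grows like $\log d$.

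Without memory, finer tools are available, including majorisation [5], operator norms [6] and random matrix estimates [7]. Extensions to quantum memory have generally needed a separate argument for each relation (see the review [8]).

Our core result, Theorem 3.1, treats all relations at once. For two bases it shows that memoryless uncertainty of order $\log d$ forces a constant of order at least $\sqrt{\log d}$ with quantum memory. We know of no earlier result which forces this constant to be unbounded. Theorems 4.1 and 4.2 give relations with optimal coefficients at orders $1/2$ and $2$.

The paper is organised as follows. Section 1 covers the background. Section 2 develops an interpolation estimate which can be iterated. Section 3 applies it to a single memory, Section 4 treats several memories, and Section 5 discusses what remains open.

## Notation and nomenclature

All systems are finite-dimensional, all outcome sets are finite, and logarithms are natural.

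| Symbol | Meaning |
|---|---|
| $\alpha'$ | $\alpha/(\alpha-1)$ |
| $\Vert v\Vert$ | The Euclidean norm of a vector |
| $\Vert v\Vert_1$ | The sum of the Schmidt coefficients of a bipartite vector, i.e. the trace norm of the corresponding operator |
| $\Gamma_\sigma(O)$ | $\sigma^{1/2}O\sigma^{1/2}$ |
| $\langle O,O'\rangle_\sigma$ | $\operatorname{tr}O\,\Gamma_\sigma(O')$ for Hermitian operators, with norm $\Vert\cdot\Vert_\sigma$ |
| $Q(\rho\Vert\sigma)$ | $\operatorname{tr}\rho\sigma^{-1/2}\rho\sigma^{-1/2}$, with inverses taken on the support |

For states, $\log Q$ is the sandwiched Rényi divergence of order two.

## 1 Background and current literature

### 1.1 Measurement families

A *measurement family* $\mathbb M$ on $A$ consists of finitely many POVMs $\{M^k_x\}_x$, where setting $k$ is chosen with probability $\pi_k$. For a state $\omega$ write $p_k(x)=\operatorname{tr}\omega M^k_x$. The optimal memoryless constants are

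$$q_1=\min_\omega\sum_k\pi_kH(p_k),\qquad q_\alpha=\min_\omega\frac1{1-\alpha}\log\sum_k\pi_k\sum_xp_k(x)^\alpha\quad(1<\alpha<\infty).$$

Measuring $\rho_{AB}$ produces a state $\rho_{XKB}$, where $K$ records the setting and $X$ the outcome. We abbreviate

$$H=H(X|KB)_\rho,\qquad E=\lim_{n\to\infty}\frac1n\min_{\tau\ \text{separable}}D(\rho_{AB}^{\otimes n}\Vert\tau).$$

### 1.2 Earlier comparisons

Two elementary arguments apply to every family.

Concavity of the conditional entropy gives $q_1\le H+E_F$, where $E_F$ is the entanglement of formation. However, $E_F$ can be almost maximal while $E$ is small [9], and this argument does not produce a relation in terms of $H(A|B)$.

A single hypothesis test against separable states, in the spirit of [10], gives $q_\alpha\le H+\alpha'E$. To apply this to a general Shannon relation with $\ell$ outcomes one needs $\alpha'$ of order $\log\ell$. Since $q_1\le\log\ell$, the resulting lower bound on $H+E$ never exceeds a constant.

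More is known in special cases. Complete sets of mutually unbiased bases satisfy an exact relation at order two [11]. The recent analysis of Haar-random bases in [7] treats classical memories and pure bipartite inputs, and leaves a matching bound for general mixed inputs open.

### 1.3 Standard results

We use the following facts, for which see [12] unless another source is given.

**(F1)** For $0<\beta<1$, the Petz conditional entropy

$$\bar H^\uparrow_\beta(X|B)=\max_{\sigma_B}\frac1{1-\beta}\log\operatorname{tr}\rho_{XB}^\beta(\mathbb 1\otimes\sigma_B)^{1-\beta}$$

is additive on tensor products, is at least $H(X|B)$, and tends to $H(X|B)$ as $\beta\to1$. For $\beta\ge1/2$ it is at most its sandwiched counterpart.

**(F2)** For $R,S\ge0$ and $0<\beta<1$, we have [13]

$$\min_{0\le\Pi\le\mathbb 1}\big[\operatorname{tr}R(\mathbb 1-\Pi)+\operatorname{tr}S\Pi\big]\le\operatorname{tr}R^\beta S^{1-\beta}.$$

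**(F3)** Let $H_{\max}$ denote the optimised sandwiched conditional entropy of order $1/2$. It does not increase when the conditioning system is enlarged. For pure $\rho_{XBD}$, the number $e^{H_{\max}(X|B)}$ is the least $L$ such that $\rho_{XD}\le L\,\mathbb 1_X\otimes\omega_D$ for some state $\omega_D$.

**(F4)** Both $D$ and $Q$ satisfy the data-processing inequality. For $Q$ this extends to Hermitian first arguments $R$ supported on the support of the state $\sigma$, because

$$Q(R+c\sigma\Vert\sigma)=Q(R\Vert\sigma)+2c\operatorname{tr}R+c^2.$$

## 2 Interpolation framework

We encode the knowledge held by the memory in a test, and apply that test repeatedly to a product vector. Each application creates only a limited amount of entanglement. While the entanglement remains small, the memoryless relation forces the vector to shrink.

Balancing entanglement growth against norm decay is an idea from area-law proofs, particularly that of Arad, Landau and Vazirani [14]. The interpolation step resembles Nash's argument for heat kernels [15].

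### 2.1 List tests

For $L\ge1$, an *$L$-test* for $\mathbb M$ is an operator

$$T=\sum_k\pi_k\sum_xM^k_x\otimes\Pi^k_x,\qquad 0\le\Pi_x^k\le\mathbb 1_B,\qquad\sum_x\Pi^k_x\le L\,\mathbb 1_B\quad\text{for all }k.$$

Note that $0\le T\le\mathbb 1$. We write $\mathbb M^{\otimes n}$ for the family which measures $n$ systems with independently chosen settings. The first three lemmas are standard arguments, included for completeness.

**Lemma 2.1.** *For $1\le\alpha<\infty$ we have $q_\alpha(\mathbb M^{\otimes n})\ge nq_\alpha(\mathbb M)$.*

*Proof.* Conditioned on the first $n-1$ settings and outcomes, the last system is in a state which does not depend on the last setting. For $\alpha>1$, including that system therefore multiplies the averaged sum of $\alpha$-th powers by at most $e^{(1-\alpha)q_\alpha}$. For $\alpha=1$ it adds at least $q_1$, by the chain rule. The claim follows by induction. ∎

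**Lemma 2.2.** *Let $0<\beta<1$, $u>0$ and $h_\beta=\bar H^\uparrow_\beta(X|KB)_\rho$. For every $n$ there is an $L_n$-test $T_n$ for $\mathbb M^{\otimes n}$ with*

$$L_n=e^{n(h_\beta+\beta u)},\qquad\operatorname{tr}\rho^{\otimes n}(\mathbb 1-T_n)\le e^{-n(1-\beta)u}.$$

*Proof.* Put $\omega=\rho_{XKB}^{\otimes n}$ and $\lambda=e^{-n(h_\beta+u)}$. By (F1) and (F2), every state $\sigma$ on $K^nB^n$ satisfies

$$\min_{0\le\Pi\le\mathbb 1}\big[\operatorname{tr}\omega(\mathbb 1-\Pi)+\lambda\operatorname{tr}(\mathbb 1\otimes\sigma)\Pi\big]\le e^{-n(1-\beta)u}.$$

The expression is affine in each of $\sigma$ and $\Pi$. The minimax theorem therefore gives a single $\Pi$ with

$$\operatorname{tr}\omega(\mathbb 1-\Pi)+\lambda\Vert\operatorname{tr}_{X^n}\Pi\Vert_\infty\le e^{-n(1-\beta)u}.$$

Dephasing $\Pi$ on $X^nK^n$ preserves the first term and does not increase the second. Its diagonal blocks define the required test. ∎

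**Lemma 2.3.** *If $0\le G_n\le\mathbb 1$ and $\operatorname{tr}\rho^{\otimes n}G_n\to1$, then there are unit vectors $v_n$, product across $A^n:B^n$, with*

$$\langle v_n|G_n|v_n\rangle\ge e^{-nE-o(n)}.$$

*Proof.* Let $\tau_n$ be a separable state minimising $D(\rho^{\otimes n}\Vert\tau_n)$. Data processing under the measurement $\{G_n,\mathbb 1-G_n\}$ gives

$$nE+o(n)\ge-\log2-(\operatorname{tr}\rho^{\otimes n}G_n)\log\operatorname{tr}\tau_nG_n.$$

Hence $\operatorname{tr}\tau_nG_n\ge e^{-nE-o(n)}$. Some product vector in a decomposition of $\tau_n$ does at least as well. ∎

### 2.2 Iterating a test

**Lemma 2.4.** *Let $T$ be an $L$-test, $1<\alpha<\infty$ and $\theta=\frac{\alpha-1}{2\alpha-1}$. Every vector $v$ on $AB$ satisfies*

$$\Vert Tv\Vert_1\le\sqrt L\,\Vert v\Vert_1,\tag{2.1}$$

$$\Vert Tv\Vert^2\le\big(Le^{-q_\alpha}\Vert v\Vert_1^2\big)^\theta\,\Vert v\Vert^{2(1-\theta)}.\tag{2.2}$$

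*Proof.* For unit vectors $a,b$ and each $k$, the Cauchy–Schwarz inequality gives

$$\sum_x\Vert M_x^ka\Vert\,\Vert\Pi_x^kb\Vert\le\sum_x\sqrt{\langle a|M^k_x|a\rangle\langle b|\Pi^k_x|b\rangle}\le\sqrt L.\tag{2.3}$$

This proves (2.1) for product vectors. The general case follows from the Schmidt decomposition and the triangle inequality.

Now put $y^k_x=\langle v|M^k_x\otimes\Pi^k_x|v\rangle$. Each $\sqrt{y_x^k}$ is a seminorm in $v$, so (2.3) and the Schmidt decomposition also give

$$\sum_x\sqrt{y^k_x}\le\sqrt L\,\Vert v\Vert_1.$$

Moreover, $y^k_x\le\langle v|M^k_x\otimes\mathbb 1|v\rangle$. Applying the memoryless relation to the normalised marginal of $v$ on $A$, we find

$$\sum_k\pi_k\sum_x(y^k_x)^\alpha\le e^{-(\alpha-1)q_\alpha}\Vert v\Vert^{2\alpha}.$$

We interpolate between these estimates using Hölder's inequality:

$$\sum_xy^k_x\le\Big(\sum_x\sqrt{y^k_x}\Big)^{2\theta}\Big(\sum_x(y^k_x)^\alpha\Big)^{1/(2\alpha-1)}.$$

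Average over $k$ and use the concavity of $t\mapsto t^{1/(2\alpha-1)}$. This bounds $\langle v|T|v\rangle$ by the right-hand side of (2.2). Since $T^2\le T$, the lemma follows. ∎

**Proposition 2.5.** *Let $T$ be an $L$-test, $1<\alpha<\infty$ and $v$ a product unit vector. For every integer $j\ge1$,*

$$-\log\Vert T^jv\Vert^2\ge\frac j{j+\alpha'}\,(q_\alpha-j\log L).$$

*Proof.* We may assume $q_\alpha>j\log L$ and $T^jv\ne0$. Put $r_i=-\log\Vert T^iv\Vert^2$. By (2.1) we have $\Vert T^{i-1}v\Vert_1^2\le L^{i-1}$, so (2.2) yields

$$r_i\ge(1-\theta)r_{i-1}+\theta(q_\alpha-j\log L),\qquad1\le i\le j.$$

Since $r_0=0$, we obtain $r_j\ge(1-(1-\theta)^j)(q_\alpha-j\log L)$. Finally,

$$(1-\theta)^{-j}=(1+1/\alpha')^j\ge1+j/\alpha'.\qquad∎$$

## 3 Uncertainty relations with one memory

### 3.1 Main results

We begin with the transfer principle. Its constants do not depend on the dimensions, the number of measurements or the number of outcomes.

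**Theorem 3.1.** *For every measurement family, every state $\rho_{AB}$ and every $1<\alpha<\infty$,*

$$q_\alpha\le H+E+2\sqrt{\alpha'HE}.\tag{3.1}$$

*Moreover, for every $0<\beta<1$,*

$$q_1\le\bar H^\uparrow_\beta(X|KB)_\rho+\frac E{1-\beta}.\tag{3.2}$$

Thus the loss is dimension-free when either the memoryless order is fixed above one or the order with memory is fixed below one. When both orders equal one we have the following.

**Corollary 3.2.** *Suppose each POVM has at most $\ell$ outcomes and $0<q\le q_1$. With $\Lambda=\log(e\ell/q)$,*

$$q\le3(H+E)+6\sqrt{\Lambda HE}\le6\sqrt\Lambda\,(H+E).$$

*If $H=0$ or $E=0$, then $q_1\le H+E$.*

For bases, the entanglement term can be replaced by a conditional entropy.

**Corollary 3.3.** *Let $X_k$ be orthonormal basis measurements in dimension $d$, and suppose $\sum_k\pi_kH(X_k)\ge q>0$ for all states. Then every $\rho_{AB}$ satisfies*

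$$2\sum_k\pi_kH(X_k|B)\ge H(A|B)+\frac q{6\sqrt{\log(ed/q)}}.$$

*In particular, if two bases satisfy $H(X)+H(Z)\ge q>0$ for all states, then every $\rho_{ABC}$ satisfies*

$$H(X|B)+H(Z|C)\ge H(X|B)+H(Z|B)-H(A|B)\ge\frac q{12\sqrt{\log(2ed/q)}}.$$

Majorisation relations are built from norms of submatrices [5]. These norms give a bound in which the dimension does not appear.

**Corollary 3.4.** *Let $U$ be the unitary relating two orthonormal bases in dimension $d$, and let $2\le m\le d$. If every $m\times m$ submatrix of $U$ has operator norm at most $1-\eta$, where $\eta>0$, then every $\rho_{AB}$ satisfies*

$$H(X|B)+H(Z|B)\ge H(A|B)+0.3\,\eta\big(\sqrt{1+\log m}-1\big).$$

In the example from the introduction, these norms are at most $(1+m/\sqrt d)/\sqrt2$. For large $d$ we may therefore take $m=\lfloor\sqrt d/10\rfloor$ and $\eta=0.2$.

**Remark 3.5.** The coefficients of the linear terms in (3.1) are optimal for $1<\alpha\le2$. A uniformly weighted complete set of mutually unbiased bases in prime dimension has $q_1\ge q_\alpha\ge q_2=\log\frac{d+1}2$ (see [8]). A maximally entangled state has $H=0$ and $E=\log d$, while a trivial memory has $E=0$ and $H\le\log d$. Letting $d\to\infty$ gives the claim. We do not claim that the cross term is optimal.

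### 3.2 Proofs

*Proof of Eq. (3.1).* Fix $\beta$, $u$ and $j$, and take the tests $T_n$ of Lemma 2.2. Since $\mathbb 1-T_n^{2j}\le2j(\mathbb 1-T_n)$, Lemma 2.3 applies to $G_n=T_n^{2j}$. It gives product unit vectors with

$$-\log\Vert T_n^jv_n\Vert^2\le nE+o(n).$$

We compare this with Proposition 2.5 for $\mathbb M^{\otimes n}$, using Lemma 2.1. Dividing by $n$ and taking the limit gives

$$E\ge\frac j{j+\alpha'}\big(q_\alpha-j(h_\beta+\beta u)\big).$$

Letting $u\to0$ and $\beta\to1$, we arrive at

$$q_\alpha\le jH+E+\frac{\alpha'E}j\qquad\text{for all integers }j\ge1.$$

If $H,E>0$, choose $j=\lceil\sqrt{\alpha'E/H}\,\rceil$. If $E=0$, choose $j=1$. If $H=0$, let $j\to\infty$. ∎

For the second inequality we contract a vector against a nearby product vector. Related rounding arguments appear in [16].

*Proof of Eq. (3.2).* Fix $\delta>0$ and take $T_n$ from Lemma 2.2 with $(1-\beta)u=E+2\delta$. Let $G_n$ be the spectral projector of $T_n$ onto $[1-e^{-n(E+\delta)},1]$. Markov's inequality gives $\operatorname{tr}\rho^{\otimes n}G_n\ge1-e^{-n\delta}$.

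Take the product vector $a\otimes b$ given by Lemma 2.3, and set

$$v=\frac{G_n(a\otimes b)}{\Vert G_n(a\otimes b)\Vert},\qquad\phi=(\mathbb 1\otimes\langle b|)v.$$

Then $\Vert\phi\Vert^2\ge|\langle a\otimes b|v\rangle|^2\ge e^{-nE-o(n)}$.

Let $p_k$ be the outcome distributions of $\mathbb M^{\otimes n}$ on $\phi/\Vert\phi\Vert$, with $k$ and $x$ now denoting strings. Inserting $\Pi_x^k+(\mathbb 1-\Pi_x^k)$ gives $\sqrt{p_k(x)}\le f^k_x+g^k_x$, where

$$f^k_x=\frac{\Vert\Pi^k_xb\Vert\,\Vert(\sqrt{M^k_x}\otimes\mathbb 1)v\Vert}{\Vert\phi\Vert},\qquad g^k_x=\frac{\Vert(\sqrt{M^k_x}\otimes(\mathbb 1-\Pi^k_x))v\Vert}{\Vert\phi\Vert}.$$

These satisfy

$$\sum_xf^k_x\le\frac{\sqrt{L_n}}{\Vert\phi\Vert},\qquad\sum_k\pi_k\sum_x(g^k_x)^2\le\frac{\langle v|\mathbb 1-T_n|v\rangle}{\Vert\phi\Vert^2}\longrightarrow0.$$

Put $N_n=nL_n/\Vert\phi\Vert^2$, and let $\varepsilon_k$ be the total probability of the outcomes with $p_k(x)\le1/N_n$. Summing $p_k(x)\le\sqrt{p_k(x)}(f^k_x+g^k_x)$ over these outcomes gives

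$$\varepsilon_k\le n^{-1/2}+\Big(\sum_x(g^k_x)^2\Big)^{1/2}.$$

Hence $\sum_k\pi_k\varepsilon_k\to0$. If each POVM in $\mathbb M$ has at most $\ell$ outcomes, then $H(p_k)\le\log N_n+\varepsilon_kn\log\ell+1$. Lemma 2.1 now gives

$$nq_1\le\log N_n+o(n)\le n(h_\beta+\beta u+E)+o(n).$$

Divide by $n$, take the limit, and let $\delta\to0$. ∎

*Proof of Corollary 3.2.* Fix a state on $A$ and let $S=-\log p_k(x)$ be the surprisal of the outcome. Expectations below are over both $k$ and $x$.

For $\lambda>0$ we have $p\log(e^{-\lambda}/p)\le e^{-\lambda-1}$, so

$$\mathbb E\min(S,\lambda)\ge q-\ell e^{-\lambda-1}.$$

For $t>0$, convexity gives $e^{-tS}\le1-\frac{1-e^{-t\lambda}}\lambda\min(S,\lambda)$. Taking expectations and logarithms, we obtain

$$q_{1+t}\ge\frac{1-e^{-t\lambda}}{t\lambda}\big(q-\ell e^{-\lambda-1}\big).\tag{3.3}$$

Choose $\lambda=\log(\ell/q)$, which is at least one because $q\le\log\ell$, and set $t=1/\lambda$. Then $q_{1+t}\ge(1-1/e)^2q\ge q/3$ and $(1+t)'=\Lambda$. The first claim follows from (3.1) and $2\sqrt{HE}\le H+E$.

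If $HE=0$, then (3.1) reads $q_{1+t}\le H+E$ for every $t>0$. Take $q=q_1$ in (3.3), let $t\to0$, and then let $\lambda\to\infty$. ∎

*Proof of Corollary 3.3.* Dephasing $A$ in the $k$-th basis produces a separable state $\tau_k$ with

$$D(\rho_{AB}\Vert\tau_k)=H(X_k|B)-H(A|B).$$

Each of these divergences is at least $E$. Averaging over $k$ gives

$$H+E\le2\sum_k\pi_kH(X_k|B)-H(A|B),\tag{3.4}$$

and Corollary 3.2 applies. For two bases, use equal weights and the constant $q/2$. Finally, if $D$ purifies $ABC$, then

$$H(Z|B)-H(A|B)=H(Z|CD)\le H(Z|C).\qquad∎$$

*Proof of Corollary 3.4.* Fix a state, and let $P$ and $P'$ project onto its $m$ most likely outcomes in the two bases. We have

$$\Vert P+P'\Vert_\infty\le1+\Vert PP'\Vert_\infty\le2-\eta.$$

The remaining outcomes therefore have total probability at least $\eta$, summed over both bases. Each has probability at most $1/m$. With equal weights and $\alpha=1+1/\log m$, this gives

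$$\sum_k\tfrac12\sum_xp_k(x)^\alpha\le1-\tfrac\eta2(1-1/e).$$

Thus $q_\alpha\ge0.3\,\eta\log m$. By (3.1) we also have $q_\alpha\le(1+\sqrt{1+\log m})(H+E)$. The result follows from (3.4). ∎

## 4 Optimal relations with several memories

### 4.1 Main results

For bases and max-entropies, the cross term disappears.

**Theorem 4.1.** *Let $X_k$ be orthonormal basis measurements with $\sum_k\pi_kH_{1/2}(X_k)\ge q$ for all states. For every orthonormal basis $Z$ and every $\rho_{ABC}$,*

$$\sum_k\pi_kH_{\max}(X_k|B)+H_{\max}(Z|C)\ge q.$$

Every Shannon relation supplies the hypothesis, since $H_{1/2}\ge H$. The bases of Remark 3.5, with $A$ maximally entangled with either $B$ or $C$, show that neither coefficient can be lowered.

At order two we can allow arbitrary POVMs and any number of memories. The underlying statement is a divergence inequality.

**Theorem 4.2.** *Let $\sigma$ be a state on $B_1\cdots B_N$, let $w$ be a probability vector, and put $\kappa=(\sum_jw_j^2)^{1/2}$. For each $\varepsilon>0$ there is a product measurement $\mathcal F=\mathcal F_1\otimes\cdots\otimes\mathcal F_N$ such that*

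$$\sum_jw_jQ(\rho_{B_j}\Vert\sigma_{B_j})\le(\kappa+\varepsilon)Q(\rho\Vert\sigma)+(1-\kappa)Q(\mathcal F(\rho)\Vert\mathcal F(\sigma))\tag{4.1}$$

*simultaneously for all $\rho\ge0$ supported on the support of $\sigma$.*

*For each $w$, no smaller constant can replace $\kappa$ for all $\sigma$ and $\varepsilon$, even if joint measurements are allowed.*

Earlier results on the classicality of shared information [17, 18] have errors which depend on a dimension. Equation (4.1) has no such dependence.

To apply it, take a state $\rho_{AB_1\cdots B_N}$ and any measurement family. For a memory $R$ define

$$\rho^{k,x}_R=\operatorname{tr}_A[(M_x^k\otimes\mathbb 1)\rho_{AR}],\qquad P(R)=\sum_{k,x}\pi_kQ(\rho_R^{k,x}\Vert\rho_R)=e^{-H_2^\downarrow(X|KR)}.$$

Let $P_{\rm loc}$ be the supremum of $P(Y)$, where $Y$ collects the outcomes of measurements made separately on the memories without knowledge of $K$. We write $t_+=\max(t,0)$.

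**Corollary 4.3.** *For every such state and family,*

$$\sum_j\big(P(B_j)-P_{\rm loc}\big)_+^2\le\big(P(B_1\cdots B_N)-P_{\rm loc}\big)^2,\tag{4.2}$$

$$\sum_j\big(P(B_j)-e^{-q_2}\big)_+^2\le\big(1-e^{-q_2}\big)^2.\tag{4.3}$$

*Equation (4.2) also holds as an information exclusion relation, with $P(R)$ redefined throughout as $\sum_k\pi_kQ(\rho_{X_kR}\Vert\rho_{X_k}\otimes\rho_R)$.*

The squared advantage of quantum storage is therefore monogamous, in the same sense as the squared concurrence of qubits [19].

### 4.2 Proofs

*Proof of Theorem 4.1.* By (F3) we may enlarge $C$ so that the state is a unit vector $\psi$. Fix a basis $X$, and put $L=e^{H_{\max}(X|B)}$ and $L'=e^{H_{\max}(Z|C)}$.

Apply (F3) to the image of $\psi$ under the isometry $|x\rangle\mapsto|x\rangle|x\rangle$, and compress the resulting inequality by the same isometry. This gives

$$\rho_{AC}\le L\Omega,\qquad\Omega=\sum_x|x\rangle\langle x|\otimes\omega_x,\qquad\sum_x\operatorname{tr}\omega_x=1.$$

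The vector $u=\Omega^{-1/2}\psi$ has marginal at most $L\mathbb 1$ on $AC$, and hence also on $B$. Writing $\psi_x=\langle x|\psi\rangle$ and $u_x=\langle x|u\rangle$, we have

$$\psi_x=(\mathbb 1\otimes\omega_x^{1/2})u_x,\qquad\sum_x\operatorname{tr}_C|u_x\rangle\langle u_x|\le L\,\mathbb 1_B.$$

Symmetrically, there are $\tau_z\ge0$ of total trace one with

$$\psi_z=(\tau_z^{1/2}\otimes\mathbb 1)v_z,\qquad\sum_z\operatorname{tr}_B|v_z\rangle\langle v_z|\le L'\,\mathbb 1_C.$$

Since $\langle x|\rho_A|z\rangle=\langle\psi_z|\psi_x\rangle$, the Cauchy–Schwarz inequality gives

$$\sum_{x,z}|\langle x|\rho_A|z\rangle|\le\sum_{x,z}\Vert(\tau_z^{1/2}\otimes\mathbb 1)u_x\Vert\,\Vert(\mathbb 1\otimes\omega_x^{1/2})v_z\Vert\le\sqrt{LL'}.\tag{4.4}$$

Now apply the memoryless relation to each non-zero vector $\rho_A|z\rangle$:

$$e^{q/2}\Vert\rho_A|z\rangle\Vert\le\prod_k\Big(\sum_{x\in X_k}|\langle x|\rho_A|z\rangle|\Big)^{\pi_k}.$$

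Sum over $z$. The left-hand side becomes at least $e^{q/2}\operatorname{tr}\rho_A=e^{q/2}$. On the right, apply Hölder's inequality and then (4.4) for each $X_k$. Taking logarithms proves the theorem. ∎

For Theorem 4.2 we first record that correlations between different systems are bounded by the weighted norms.

**Lemma 4.4.** *For a state $\sigma_{BC}$ with invertible marginals and Hermitian $Z_B,Z_C$,*

$$|\operatorname{tr}\sigma_{BC}(Z_B\otimes Z_C)|\le\Vert Z_B\Vert_{\sigma_B}\Vert Z_C\Vert_{\sigma_C}.$$

*Proof.* The state $\sigma_{BC}$ arises by applying a channel $\mathcal N$ to the second half of the canonical purification of $\sigma_B$. Hence $\mathcal N(\sigma_B^\top)=\sigma_C$, and

$$Y:=\operatorname{tr}_B[(Z_B\otimes\mathbb 1)\sigma_{BC}]=\mathcal N\big(\Gamma_{\sigma_B}(Z_B)^\top\big).$$

By (F4), $Q(Y\Vert\sigma_C)\le\Vert Z_B\Vert_{\sigma_B}^2$. The Cauchy–Schwarz inequality gives $|\operatorname{tr}YZ_C|\le Q(Y\Vert\sigma_C)^{1/2}\Vert Z_C\Vert_{\sigma_C}$. ∎

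The next proof iterates recovery maps, an idea used by Li and Winter [20] to construct extensions. Its variance calculation is that of Kesten and Stigum [21] for branching processes.

*Proof of Theorem 4.2.* For $\kappa=1$ the inequality is (F4), so suppose $\kappa<1$. Restrict each $B_j$ to the support of $\sigma_j=\sigma_{B_j}$. Let $\Pi$ project onto the support of $\sigma$. We work with Hermitian operators on this support, with inner product $\langle\cdot,\cdot\rangle_\sigma$.

**The averaged map.** Define

$$R_j(O)=\Gamma_{\sigma_j}^{-1}\big(\operatorname{tr}_{\ne j}\Gamma_\sigma(O)\big),\qquad J_j(Z)=\Pi(Z\otimes\mathbb 1)\Pi.$$

These maps are positive, unital and mutually adjoint. They satisfy $\operatorname{tr}\sigma J_jR_j(O)=\operatorname{tr}\sigma O$, and $R_j$ is a contraction by (F4). Thus

$$\Phi=\sum_jw_jJ_jR_j$$

is self-adjoint with spectrum in $[0,1]$. If $\rho=\Gamma_\sigma(S)$, the left-hand side of (4.1) is $\langle S,\Phi S\rangle_\sigma$, and $Q(\rho\Vert\sigma)=\Vert S\Vert^2_\sigma$.

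Let $\mathcal W$ be the span of the eigenvectors of $\Phi$ with eigenvalue greater than $\kappa$. If $\mathcal W=\{0\}$, the inequality is immediate.

**Estimators.** An *estimator* consists of a POVM $\{F_y\}$ on the support of $\sigma$ and real functions $\widehat O(y)$, linear in $O\in\mathcal W$, such that $\sum_y\widehat O(y)F_y=O$. Its cost is

$$C(O)=\sum_y\widehat O(y)^2\operatorname{tr}\sigma F_y.$$

An informationally complete POVM provides an estimator with $C_0(O)\le c\Vert O\Vert_\sigma^2$ for some finite $c$.

From any estimator we build another. Measure each $B_j$ with the POVM $\{R_j(F_y)\}_y$, and report

$$\sum_jw_j\widehat V(y_j),\qquad V=\Phi^{-1}O.$$

This is a product measurement. After compression by $\Pi$ it is an estimator, because $\sum_jw_jJ_jR_j(V)=O$. Expanding the square, its cost is

$$C'(O)=\kappa^2C(V)+\sum_{i\ne j}w_iw_j\operatorname{tr}\sigma_{B_iB_j}\big(R_i(V)\otimes R_j(V)\big).$$

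Put $s_i=\Vert R_i(V)\Vert^2_{\sigma_i}\le\Vert V\Vert_\sigma^2$. By Lemma 4.4 and the arithmetic–geometric mean inequality, the last sum is at most

$$\sum_iw_i(1-w_i)s_i=(1-\kappa)\sum_iw_is_i+\sum_iw_i(\kappa-w_i)s_i\le(1-\kappa)\langle V,(\Phi+\kappa)V\rangle_\sigma.$$

Here we used $w_i\le\kappa$ and $\sum_iw_i(\kappa-w_i)=\kappa(1-\kappa)$.

After $t\ge1$ repetitions, summing the geometric series in $\kappa^2\Phi^{-2}$ on $\mathcal W$ gives

$$C_t(O)\le c\Vert(\kappa\Phi^{-1})^tO\Vert^2_\sigma+(1-\kappa)\langle O,(\Phi-\kappa)^{-1}O\rangle_\sigma.$$

Choose $t$ so that the first term is at most $\varepsilon\Vert O\Vert^2_\sigma$ on $\mathcal W$. Let $\mathcal F$ be the resulting product measurement.

**The divergence bound.** Applying $a^2/b\ge2ra-r^2b$ to each outcome, with $r=\widehat O(y)$, gives

$$Q(\mathcal F(\rho)\Vert\mathcal F(\sigma))\ge2\langle S,O\rangle_\sigma-C_t(O).$$

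Choose $O=(\Phi-\kappa)_+S/(1-\kappa)$. This lies in $\mathcal W$ and has norm at most $\Vert S\Vert_\sigma$. We obtain

$$(1-\kappa)Q(\mathcal F(\rho)\Vert\mathcal F(\sigma))\ge\langle S,(\Phi-\kappa)_+S\rangle_\sigma-\varepsilon\Vert S\Vert_\sigma^2,$$

which implies (4.1).

**Optimality.** Take $N$ qubits. Let $|0\rangle$ be the all-zero state, and let $|W\rangle=\sum_j(w_j/\kappa)|e_j\rangle$, where $|e_j\rangle$ has a single excitation at site $j$. Set

$$\sigma=(1-p)|0\rangle\langle0|+p|W\rangle\langle W|,\qquad\rho=\sigma+\sqrt{p(1-p)}\,\big(|0\rangle\langle W|+|W\rangle\langle0|\big).$$

As $p\to0$, direct calculation gives

$$Q(\rho\Vert\sigma)=1+2\sqrt p+O(p),\qquad Q(\rho_{B_j}\Vert\sigma_{B_j})=1+2\frac{w_j}\kappa\sqrt p+O(p).$$

The left-hand side of (4.1) is therefore $1+2\kappa\sqrt p+O(p)$.

Every effect satisfies $|\langle0|F_y|W\rangle|^2\le\langle0|F_y|0\rangle\langle W|F_y|W\rangle$. Hence every measurement has

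$$Q(\mathcal F(\rho)\Vert\mathcal F(\sigma))-1=\sum_y\frac{(\operatorname{tr}(\rho-\sigma)F_y)^2}{\operatorname{tr}\sigma F_y}\le4p.$$

Letting $\varepsilon\to0$ and then $p\to0$ rules out any constant smaller than $\kappa$. ∎

*Proof of Corollary 4.3.* Write $B=B_1\cdots B_N$. Apply (4.1) with $\sigma=\rho_B$ to each $\rho^{k,x}_B$, and sum with weights $\pi_k$. The same measurement serves for every term. Letting $\varepsilon\to0$ gives

$$\sum_jw_jP(B_j)\le\kappa P(B)+(1-\kappa)P_{\rm loc}.\tag{4.5}$$

If the left-hand side of (4.2) is non-zero, choosing $w_j$ proportional to $(P(B_j)-P_{\rm loc})_+$ proves (4.2).

We have $P(B)\le1$, because $\rho_B^{k,x}\le\rho_B$. We also have $P_{\rm loc}\le e^{-q_2}$, by applying the memoryless relation to each conditional state of $A$. Substituting these bounds into (4.5) and choosing $w$ in the same manner gives (4.3).

For the exclusion relation, sum instead with weights $\pi_k/p_k(x)$ over the outcomes of non-zero probability. ∎

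## 5 Discussion

### 5.1 Immediate observations

Theorem 3.1 turns any memoryless relation into a quantitative entanglement witness. In particular, if a memory predicts every measurement in a family perfectly, then $E\ge q_1$. The elementary argument of Section 1.2 gives this bound for the entanglement of formation, which can be much larger.

### 5.2 Advantages and drawbacks

The transfer needs no information about overlaps or symmetry, and it also applies to constants certified numerically. This generality has a cost. For highly structured measurements, such as two mutually unbiased bases, the overlap bounds are stronger than Corollary 3.3.

For general POVMs, our von Neumann relation contains $E$. We have replaced $E$ by a conditional entropy only for bases.

### 5.3 Future work

We have not obtained a constant-factor transfer when both orders equal one. Theorem 4.1 suggests the question whether

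$$\sum_k\pi_kH(X_k|B)+H(Z|C)\ge q_1$$

holds for all orthonormal bases. Our results give this inequality up to a factor $6\sqrt{\log(ed/q_1)}$, and without loss when either term on the left vanishes.

## Bibliography

[1] H. Maassen and J. B. M. Uffink, "Generalized entropic uncertainty relations," *Phys. Rev. Lett.* 60, 1103 (1988).

[2] M. Berta, M. Christandl, R. Colbeck, J. M. Renes and R. Renner, "The uncertainty principle in the presence of quantum memory," *Nature Physics* 6, 659 (2010).

[3] P. J. Coles and M. Piani, "Improved entropic uncertainty relations and information exclusion relations," *Phys. Rev. A* 89, 022112 (2014).

[4] A. McKinlay, *Rényi divergence inequalities via interpolation, with applications to generalised entropic uncertainty relations*, arXiv:2106.10415.

[5] Ł. Rudnicki, Z. Puchała and K. Życzkowski, "Strong majorization entropic uncertainty relations," *Phys. Rev. A* 89, 052115 (2014).

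[6] A. Riccardi and L. Maccone, "Tight entropic uncertainty relations," arXiv:2605.01832.

[7] "Sharp entropy uncertainty for Haar bases," arXiv:2612.47349.

[8] P. J. Coles, M. Berta, M. Tomamichel and S. Wehner, "Entropic uncertainty relations and their applications," *Rev. Mod. Phys.* 89, 015002 (2017).

[9] P. Hayden, D. W. Leung and A. Winter, "Aspects of generic entanglement," *Commun. Math. Phys.* 265, 95 (2006).

[10] M. Piani, "Relative entropy of entanglement and restricted measurements," *Phys. Rev. Lett.* 103, 160504 (2009).

[11] M. Berta, P. J. Coles and S. Wehner, "An equality between entanglement and uncertainty," arXiv:1302.5902.

[12] M. Tomamichel, *Quantum Information Processing with Finite Resources*, Springer (2016), arXiv:1504.00233.

[13] K. M. R. Audenaert et al., "Discriminating states: the quantum Chernoff bound," *Phys. Rev. Lett.* 98, 160501 (2007).

[14] I. Arad, Z. Landau and U. Vazirani, "Improved one-dimensional area law for frustration-free systems," *Phys. Rev. B* 85, 195145 (2012).

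[15] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.* 80, 931 (1958).

[16] F. G. Jeronimo, P. Wu and H. Xu, "Optimal quantum de Finetti theorems via argmax rounding," arXiv:2608.02590.

[17] F. G. S. L. Brandão, M. Piani and P. Horodecki, "Generic emergence of classical features in quantum Darwinism," *Nature Communications* 6, 7908 (2015).

[18] X.-L. Qi and D. Ranard, "Emergent classicality in general multipartite states and channels," *Quantum* 5, 555 (2021).

[19] V. Coffman, J. Kundu and W. K. Wootters, "Distributed entanglement," *Phys. Rev. A* 61, 052306 (2000).

[20] K. Li and A. Winter, "Squashed entanglement, k-extendibility, quantum Markov chains, and recovery maps," *Found. Phys.* 48, 910 (2018).

[21] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Ann. Math. Statist.* 37, 1463 (1966).
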